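# Two-Stage Distributionally Robust Optimization: Sharp Iteration Bounds for Primal Decomposition without Regularity of the Ambiguity Set

Claude

*Autonomous unpublished manuscript*

## Abstract

We analyze C&CG-DRO, the primal decomposition algorithm of Lu and Zeng for two-stage distributionally robust optimization (DRO) with $m$ generalized moment inequalities. Its convergence theorem rests on a continuity hypothesis that forces the moment functions to be locally constant. We remove this hypothesis. Suppose the recourse cost varies by at most $\rho\varepsilon$ over the sample space, and by at most $\varepsilon/2$ on each of $N$ cells. Then the algorithm makes $O_{m,\rho}(N^m)$ optimality iterations at tolerance $\varepsilon$, whatever the moment functions are, and the exponent $m$ is exact. For $m\ge2$, we develop a variant that makes only $O_m(N\rho^{(m-1)/2})$ such iterations. For Lipschitz costs in dimension $d$, it generates $O(\varepsilon^{-d-(m-1)/2})$ scenarios, which is optimal in the worst case among all scenario-based master problems. We also prove finite termination with exact recourse feasibility for non-concave moment functions.

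## 1 Introduction

Two-stage DRO selects a first-stage decision against the worst distribution in an ambiguity set. Lu and Zeng [1] proposed to solve it by a primal column-and-constraint generation method, C&CG-DRO. Each iteration computes a worst-case distribution and adds its scenarios to a master problem. The method performs very well in their experiments.

Its theory is less complete. The natural argument for termination is that a new scenario must be far from all old ones. Under moment constraints this can fail, because moving a scenario slightly may push a distribution out of the ambiguity set. The usual remedy is to assume smooth moment functions and bounded shadow prices, and the resulting bounds deteriorate with both.

In this paper, we show that the iteration count can be bounded using only the recourse cost and the *number* of moment constraints. The bound for the unmodified algorithm is Theorem 5, and Theorem 7 shows that its dependence on the number of cells is sharp. Theorems 10 and 11 give a faster variant and prove its optimality.

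Section 2 reviews the literature. Section 3 proves a counting theorem for worst-case distributions, and Section 4 applies it to C&CG-DRO. Section 5 develops the variant, and Section 6 concludes.

**Notation.** We write $[n]=\{1,\dots,n\}$ and $r_+=\max\{r,0\}$. The symbols $\|\cdot\|$ and $\|\cdot\|_2$ denote the maximum and Euclidean norms, $e_i$ is a unit coordinate vector, and $\delta_\xi$ is a point mass. The oscillation of a function is its supremum minus its infimum. Constants $C_m$ depend only on $m$ and may change between occurrences.

## 2 Related Research in the Literature

Consider

$$
\textbf{2-Stg DRO}:\qquad w^*=\min_{x\in\mathcal X}\ f_1(x)+\sup_{P\in\mathcal P}E_P[Q(x,\xi)].
$$

The sample space $\Xi\subseteq\mathbb R^d$ is compact. The recourse value $Q(x,\xi)>-\infty$ equals $+\infty$ when the recourse problem is infeasible. For bounded measurable $\psi:\Xi\to\mathbb R^m$ and $\gamma\in\mathbb R^m$, the ambiguity set is

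$$
\mathcal P=\{P:\ E_P[h(\xi)]\le0\}\ne\varnothing,\qquad h=\psi-\gamma. \tag{1}
$$

The *Slater condition* says that some $P$ satisfies all $m$ inequalities strictly. A decision $x$ is *feasible* if $Q(x,\xi)<\infty$ almost surely under every $P\in\mathcal P$.

Scenario generation goes back to exchange methods [2] and to column-and-constraint generation for robust optimization [3]. Cutting methods for moment ambiguity sets appear in [4, 5]. Liu, Pichler and Xu [6] quantify the error of discretizing (1) through a Hoffman-type bound, whose constant depends on the moment system. Qualitative termination by compactness is known for related best-response methods in continuous games [7].

More recently, Tian and Zeng [8] proved convergence of a primal method for single-stage models on possibly unbounded sample spaces. They also emphasized the effective support of an ambiguity set. For linear recourse, Qi and Yang [9] obtain finite convergence by generating dual extreme points, with master problems that retain constraints over all of $\Xi$.

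The closest result is the convergence theorem in [1, Section 4.3]. Its proof uses the following hypothesis: for every $\varepsilon>0$ there is one $\delta>0$ such that

$$
\big|Q(x,\xi)-\beta^\top\psi(\xi)-Q(x,\xi')+\beta^\top\psi(\xi')\big|\le\varepsilon
\quad\text{for all }x,\ \beta\ge0,\ \|\xi-\xi'\|\le\delta. \tag{2}
$$

It concludes finite termination, with a packing bound on the number of iterations. To handle infeasible recourse, it further assumes a polytope $\Xi$, a convex infeasibility measure and concave $\psi_i$. Three issues remain.

(i) Letting $\beta_i\to\infty$ in (2) gives $\psi_i(\xi)=\psi_i(\xi')$ whenever $\|\xi-\xi'\|\le\delta$. On a connected sample space the moment constraints are then vacuous, so even a constraint on the mean is excluded.

(ii) Concavity excludes upper bounds on second moments and on absolute deviations.

(iii) We know of no sharp iteration bound that is uniform over the ambiguity sets (1), and of no scenario generation method proved optimal over this class.

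## 3 Counting Worst-Case Distributions from the Primal Perspective

Two observations guide this section. First, the probability-weighted moment vectors of a member of $\mathcal P$, together with its slack, sum to zero. This bounds shadow prices on past scenarios without a constraint qualification. Second, if a new distribution resembles old ones but still improves on them, it reveals a new independent direction in $\mathbb R^m$.

### 3.1 Improving Sequences and Their Shadow Prices

Let

$$\Xi^+=\{\xi:\ P(\{\xi\})>0\text{ for some }P\in\mathcal P\}$$

be the effective support. Write $v(q)=\sup_{P\in\mathcal P}E_P[q]$ for the worst-case expected value (WCEV). For finite $S\subseteq\Xi$, let $v(q;S)$ be the same supremum over members of $\mathcal P$ supported on $S$. We use $\sup\varnothing=-\infty$ and $0\cdot\infty=0$.

Fix $\varepsilon>0$, $\rho\ge1$ and a partition of $\Xi^+$ into $N$ cells. Consider steps $t\in[T]$, each with the following data:

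- a function $q_t:\Xi^+\to\mathbb R$ whose oscillation is at most $\rho\varepsilon$ overall and at most $\varepsilon/2$ on each cell;
- a distribution $P_t\in\mathcal P$ supported on at most $m+1$ points.

Put $v_t=E_{P_t}[q_t]$ and $S_t=\bigcup_{s\le t}\operatorname{supp}P_s$. The sequence is *$\varepsilon$-improving* if

$$
v(q_t;S_{t-1})<v_t-\varepsilon\quad\text{and}\quad v(q_t;S_T)=v_t\qquad\text{for all }t\in[T]. \tag{3}
$$

Fix such a sequence for the rest of this section. After shifting each $q_t$ and rescaling, we may assume $0\le q_t\le1$ and $\varepsilon=1/\rho$. Finite linear programming duality gives $\beta_t,\beta_t^*\ge0$ with

$$
\beta_t^\top h\ge q_t-v_t+\varepsilon\ \text{ on }S_{t-1},\qquad
\beta_t^{*\top}h\ge q_t-v_t\ \text{ on }S_T, \tag{4}
$$

where we take $\beta_1=0$.

Step $t$ has at most $K=m+2$ *items*. Each atom $\xi$ gives an item with weight $p=P_t(\{\xi\})$ and vector $a=p\,h(\xi)$. There is also a slack item, with weight $0$ and vector $-E_{P_t}[h]\ge0$. The vectors of a step sum to zero. For $b\in\mathbb R^m$, define

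$$|b|_t=\max\{|b^\top a|:\ a\text{ is an item vector of a step }s\le t\}.$$

Suppose $\beta\ge0$ and $\beta^\top h\ge-1$ on the atoms of a step. Every item of that step then satisfies $\beta^\top a\ge-p$. These products sum to zero, so each lies in $[-1,1]$. Hence (4) yields

$$
|\beta_t|_{t-1}\le1\quad(t\ge2),\qquad |\beta_t^*|_T\le1. \tag{5}
$$

Set $\tau=\varepsilon/(8K)$. An item is *heavy* if its weight exceeds $\tau$, and its *color* is then the cell of its atom. All other items share one extra color. A set of steps *uses* the cells of its heavy items. Every step uses at least one cell.

**Lemma 1.** Suppose each item $(p,a)$ of step $t$ is matched with an item $(p',a')$ of some earlier step, of the same color and with $|p-p'|\le\tau$. Then the sum $e$ of the matched vectors $a'$ satisfies $\beta_t^\top e\ge2K\tau$.

*Proof.* Let $g=q_t-v_t+\varepsilon/2$. Since $t\ge2$, (3) gives $v_t>\varepsilon$, so $|g|\le1$. For a heavy item at $\xi$ matched to one at $\xi'$, (4) gives

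$$\beta_t^\top a'\ge p'\big(q_t(\xi')-v_t+\varepsilon\big)\ge p'g(\xi)\ge pg(\xi)-\tau.$$

For any other item, $\beta_t^\top a'\ge-\tau\ge pg(\xi)-2\tau$, where $pg(\xi)$ is read as $0$ for the slack item. Summing gives $\beta_t^\top e\ge\varepsilon/2-2K\tau=2K\tau$. ∎

### 3.2 A Recursion on the Number of Independent Directions

A *frame of rank $r$* for an interval of steps $[s,u]$ consists of $b_1,\dots,b_r\in\mathbb R^m$ and item vectors $a_1,\dots,a_r$ from steps before $s$, such that

$$|b_i|_u\le2,\qquad b_i^\top a_i=1,\qquad b_i^\top a_j=0\quad(j<i).$$

It is also a frame for every subinterval. For $n\ge1$, let $F_r(n)$ be the largest length of an interval that has a frame of rank $r$ and uses at most $n$ cells, or $0$ if there is none. The matrix $(b_i^\top a_j)$ is triangular and nonsingular, so $F_{m+1}(n)=0$. Put $\ell=1+\log_2(3^m/\tau^2)$.

**Lemma 2.** Let $[s,u]$ use at most $n$ cells and have a frame of rank $r\ge0$. Suppose $b$ is orthogonal to $a_1,\dots,a_r$, with $|b|_{s-1}\ge\tau^2$ and $|b|_u\le3^m$. Then the interval has length at most $\ell(1+F_{r+1}(n))$.

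*Proof.* The quantity $|b|_t$ is nondecreasing in $t$. Split $[s,u]$ into at most $\ell$ intervals on which $\lfloor\log_2(|b|_t/\tau^2)\rfloor$ is constant. For one such interval $[s',u']$, choose an item vector $a_{r+1}$ attaining $|b|_{s'}$, and set $b_{r+1}=b/(b^\top a_{r+1})$. Then $|b_{r+1}|_{u'}\le2$, so $[s'+1,u']$ has a frame of rank $r+1$. ∎

**Lemma 3.** For $r\in[m]$,

$$1+F_r(n)\le C_m\,\ell\,n\,\rho^{r+1}\big(1+F_{r+1}(n)\big).$$

*Proof.* Let $I$ have a frame of rank $r$ and use at most $n$ cells. Put $\eta=3^{-m}\tau$. Label each item of $I$ by its color, by $\lfloor p/\tau\rfloor$, and by $\lfloor b_i^\top a/\eta\rfloor$ for $i\in[r]$. There are at most $C_mn\rho^{r+1}$ labels. Start a new block at each step where some label occurs for the first time in $I$. The number of blocks is at most the number of labels.

Consider a block $[s,t]$ with $t\ge s+2$. Each item of step $t$ can be matched to an equally labeled item from a step no later than $s$. Let $e$ be the sum of the matched vectors. Lemma 1 gives $\beta_t^\top e\ge2K\tau$. Since the vectors of step $t$ sum to zero, we also have $|b_i^\top e|\le K\eta$ for all $i\in[r]$.

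Starting from $\beta^{(0)}=\beta_t$, define

$$\beta^{(i)}=\beta^{(i-1)}-\big(a_i^\top\beta^{(i-1)}\big)b_i,\qquad i\in[r].$$

By induction and (5), $\beta^{(i)}$ is orthogonal to $a_1,\dots,a_i$ and $|\beta^{(i)}|_{t-1}\le3^i$. Thus $b=\beta^{(r)}$ satisfies

$$b^\top e\ge2K\tau-\sum_{i=1}^r3^{i-1}K\eta\ge K\tau.$$

Since $e$ has at most $K$ summands, $|b|_s\ge\tau\ge\tau^2$. Lemma 2 therefore applies to $[s+1,t-1]$. Every block has length at most $2+\ell(1+F_{r+1}(n))$, and the result follows. ∎

### 3.3 The Length of an Improving Sequence

Running the recursion from rank $0$ would cost $m+1$ factors of $N$. We save one factor by using the optimality of $P_t$.

**Theorem 4.** Every $\varepsilon$-improving sequence has length at most

$$
\Phi_m(N,\rho)=C_m\min\Big\{N^m\rho^{(m+1)(m+2)/2},\ (N\rho)^{m+1}\Big\}.
$$

*Proof.* Iterating Lemma 3 gives $1+F_1(n)\le C_m\ell^mn^m\rho^{m(m+3)/2}$. Also $\ell^{m+1}\le C_m\rho$. Lemma 2 with $r=0$ therefore proves the following, with $G=C_m\rho^{(m+1)(m+2)/2}$.

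*Claim.* If $[s,u]$ uses at most $n$ cells, and some $b$ has $|b|_{s-1}\ge\tau^2$ and $|b|_u\le1$, then its length is at most $Gn^m$.

Call step $t$ *steep* if one of its atoms satisfies $p(q_t(\xi)-v_t)\ge\tau^2$. For such a step, (4) gives $|\beta_t^*|_t\ge\tau^2$. By (5) and the claim, $T-t\le GN^m$. It remains to bound the longest initial interval $[1,T_0]$ with no steep step.

Let $t\le T_0$. The numbers $p(q_t(\xi)-v_t)$ sum to zero over at most $m+1$ atoms, so each is at least $-m\tau^2$. Every heavy atom thus has $q_t(\xi)\ge v_t-m\tau\ge v_t-\varepsilon/8$. If an earlier step $s$ has a heavy item $a'$ in the same cell, then (4) gives

$$
|\beta_t|_s\ge\beta_t^\top a'\ge\tau(\varepsilon-\varepsilon/2-\varepsilon/8)\ge\tau^2. \tag{6}
$$

Set $u_0=0$. While $u_{k-1}<T_0$, let $u_k$ be the last step in $[1,T_0]$ that uses a cell also used by $[1,u_{k-1}+1]$. Then $u_k>u_{k-1}$. Suppose the block $[u_{k-1}+1,u_k]$ uses $n_k\ge1$ cells. If its interior $[u_{k-1}+2,u_k-1]$ is nonempty, then (5) and (6) allow us to apply the claim there with $b=\beta_{u_k}$. Hence the block has length at most $(G+2)n_k^m$.

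A cell first used in block $k$ is not used in any block after $k+1$. So $\sum_kn_k\le2N$, and

$$T_0\le(G+2)N^{m-1}\sum_kn_k\le2(G+2)N^m.$$

This proves the first bound.

For the second, list exactly $m+1$ atoms for each step, repeating an atom with weight zero if necessary. Record the cell and the integer $\lfloor2(m+1)p/\varepsilon\rfloor$ of each. If steps $s<t$ had equal records, then $E_{P_s}[q_t]\ge v_t-\varepsilon/2-\varepsilon/2$, contrary to (3). There are at most $C_m(N\rho)^{m+1}$ records. ∎

## 4 From the Counting Bound to Solving 2-Stg DRO

### 4.1 The C&CG-DRO Procedure

As in [1], let $\tilde Q(x,\xi)\ge0$ be the minimum $L_1$ violation of the recourse constraints. It vanishes exactly when $Q(x,\xi)<\infty$. We state the algorithm of [1] with the recourse variables minimized out. Following its default implementation, only scenarios of positive probability are stored.

**Algorithm 1: C&CG-DRO [1]**

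- **Step 1.** Set $S=\varnothing$ and $UB=+\infty$.
- **Step 2.** Solve the master problem $LB=\min_{x\in\mathcal X}f_1(x)+v(Q(x,\cdot);S)$ to obtain $x^*$. If $LB=+\infty$, report infeasibility and stop. When $S=\varnothing$, any $x^*$ may be used.
- **Step 3.** Compute $v(\tilde Q(x^*,\cdot))$. If it is positive, add the support of a maximizer to $S$ and go to Step 2. This is a *feasibility iteration*.
- **Step 4.** Compute $v(Q(x^*,\cdot))$ and add the support of a maximizer to $S$. Set $UB=\min\{UB,f_1(x^*)+v(Q(x^*,\cdot))\}$. If $UB-LB\le\varepsilon$, return the incumbent; otherwise go to Step 2. This is an *optimality iteration*.

**Assumption 1.** Each master problem with $S\ne\varnothing$ is infeasible or is solved to optimality. Each WCEV problem posed is solved exactly, by a distribution with at most $m+1$ atoms.

This is the *Oracle-1* setting of [1]. The bound on the number of atoms comes from the Richter–Rogosinski theorem; see [10].

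**Assumption 2.** There are $\rho\ge1$ and a partition of $\Xi^+$ into $N$ cells such that, for every feasible $x$, the oscillation of $Q(x,\cdot)$ is at most $\rho\varepsilon$ on $\Xi^+$ and at most $\varepsilon/2$ on each cell.

Note that $Q(x,\cdot)$ is finite on $\Xi^+$ for feasible $x$. The case $\beta=0$ of (2) already gives a finite $N$. It also gives a finite $\rho$ when $\Xi$ is connected or $Q$ is bounded. For $L$-Lipschitz costs on $\Xi\subseteq[0,1]^d$ and $\varepsilon\le L$, we can take

$$N\le\lceil2L/\varepsilon\rceil^d,\qquad \rho=L/\varepsilon. \tag{7}$$

### 4.2 Convergence and Iteration Complexity

**Theorem 5.** Let Assumptions 1 and 2 hold.

(i) For every ambiguity set (1), C&CG-DRO makes at most $1+\Phi_m(N,\rho)$ optimality iterations. In particular, if all $x\in\mathcal X$ are feasible, it returns an $\varepsilon$-optimal solution within that many iterations.

(ii) Suppose the recourse constraints are $By\ge c(x)+D\xi$ with continuous variables $y$, the function $\psi$ is Lipschitz, and $\Xi^+$ is a finite union of polytopes. Then, in finitely many iterations, C&CG-DRO either correctly reports infeasibility or returns an exactly feasible $\varepsilon$-optimal solution.

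*Proof.* We always have $LB\le w^*\le UB$, so any output is correct.

(i) In an optimality iteration that does not terminate, $q=Q(x^*,\cdot)$ satisfies

$$f_1(x^*)+v(q)\ge UB>LB+\varepsilon=f_1(x^*)+v(q;S)+\varepsilon,$$

where $S$ is the set used in Step 2. Since $v(q;S)$ is monotone in $S$, any finite list of these iterations is an $\varepsilon$-improving sequence. Theorem 4 applies.

(ii) It remains to bound the feasibility iterations. By duality,

$$\tilde Q(x,\xi)=\max_{\pi\in\Pi}\pi^\top(c(x)+D\xi),$$

where $\Pi$ is the vertex set of $\{\pi:B^\top\pi=0,\ 0\le\pi\le\mathbf 1\}$. Write $\Xi^+=\Xi_1\cup\dots\cup\Xi_J$ with polytopes $\Xi_k$, and let $L_\psi>0$ be a Lipschitz constant of $\psi$. We need two more constants.

First, there is $\kappa>0$ with the following property. For all $\pi$, $k$ and $\xi\in\Xi_k$, some maximizer $\xi'$ of $\pi^\top D(\cdot)$ over $\Xi_k$ satisfies

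$$\pi^\top D(\xi'-\xi)\ge\kappa\|\xi'-\xi\|. \tag{8}$$

This is the familiar sharpness of linear programs [11]. To see it, write $\xi$ as a convex combination of vertices and replace each non-optimal vertex by an optimal one.

Second, consider the convex set

$$\mathcal C=\{z:\ z\ge E_R[h]\text{ for some distribution }R\text{ on }\Xi\}.$$

It contains $0$ and every $h(\xi)$. If $\xi\in\Xi^+$, some member of $\mathcal P$ has the form $p\delta_\xi+(1-p)R$ with $0<p<1$, so $-p\,h(\xi)/(1-p)\in\mathcal C$. Hence, for some $\sigma>0$, the set $\mathcal C$ contains every $z\in\operatorname{span}h(\Xi^+)$ with $\|z\|\le\sigma$. Put $\varepsilon_0=\kappa\sigma/L_\psi$.

*Claim.* At most $J|\Pi|$ feasibility iterations have value $\nu=v(\tilde Q(x^*,\cdot))<\varepsilon_0$.

*Proof of Claim.* The maximizer $P$ has an atom $\xi$ of weight $p$ with $\tilde Q(x^*,\xi)>0$. Choose $k$ with $\xi\in\Xi_k$, a vertex $\pi$ attaining $\tilde Q(x^*,\xi)$, and $\xi'$ as in (8).

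Suppose $\xi'\ne\xi$, and let $\lambda=pL_\psi\|\xi'-\xi\|/\sigma$. By the choice of $\sigma$, some $R$ has $\lambda E_R[h]\le p(h(\xi)-h(\xi'))$. Then

$$P'=\frac{P-p\delta_\xi+p\delta_{\xi'}+\lambda R}{1+\lambda}\in\mathcal P.$$

By (8) and $\tilde Q\ge0$, its value is at least $(\nu+\lambda\varepsilon_0)/(1+\lambda)>\nu$, a contradiction.

So $\xi$ maximizes $\pi^\top D(\cdot)$ over $\Xi_k$. Every later master solution $x$ has $\tilde Q(x,\xi)=0$, and hence $\pi^\top(c(x)+D\zeta)\le0$ for all $\zeta\in\Xi_k$. The pair $(\pi,k)$ cannot occur again. This proves the claim.

Every master solution has $v(\tilde Q(x^*,\cdot);S)\le0$. The functions $\tilde Q(x,\cdot)$ share a Lipschitz constant on the compact set $\Xi$. The feasibility iterations with $\nu\ge\varepsilon_0$ therefore form an $(\varepsilon_0/2)$-improving sequence for a suitable finite partition, and Theorem 4 bounds their number. ∎

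**Remark 1.** (i) Under the Slater condition, $\Xi^+=\Xi$. Part (ii) then covers all Lipschitz moment functions on a polytope, including second moments and absolute deviations.

(ii) Part (i) holds however many feasibility iterations occur. Combined with the vertex count of [1], it also replaces (2) by Assumption 2 in the convex–concave case treated there.

(iii) The proof remains valid if further scenarios, such as those of zero probability, are stored.

The next example shows that polyhedrality cannot simply be dropped from part (ii).

**Example 1.** Let $\Xi$ be the Euclidean unit disk, with the constraint $E_P[\xi_2]\le-1/2$. Take $\mathcal X=[0,1]$, $f_1(x)=x$, and a zero-cost recourse problem requiring $\xi_1\le x$. Only $x=1$ is feasible.

For $x<1$, the Slater condition gives $\beta\ge0$ such that all atoms found in Step 3 maximize $(\xi_1-x)_+-\beta\xi_2$. If $(1,0)$ were an atom, then $\beta=0$ and it would be the only atom, which violates the moment constraint. So a run started at $x<1$ has $x^*<1$ forever. ∎

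For Lipschitz moment functions, each individual run also attains the packing rate of [1], again without (2) or the Slater condition.

**Proposition 6.** Under Assumption 1, suppose $\psi$ and the functions $Q(x,\cdot)$, for feasible $x$, are $L$-Lipschitz on $\Xi^+$. Fix a run, so that $\varepsilon$ affects only the stopping test. The number of optimality iterations is $O(\varepsilon^{-d})$ as $\varepsilon\to0$, with a constant depending on the run.

*Proof.* Index the optimality iterations by $t$. The spaces $\operatorname{span}h(S_t)$ equal a fixed space $V$ from some $t_0$ on. Consider non-terminal iterations $t>t_0$, with $\beta_t$ as in (4) in the original units. The proof of (5) gives $|\beta_t|_{t_0}\le L\operatorname{diam}\Xi$. Hence $|\beta_t^\top z|\le M\|z\|$ on $V$, with $M$ independent of $t$ and $\varepsilon$.

The function $q_t-\beta_t^\top h$ is at most $v_t-\varepsilon$ on $S_{t-1}$. Its mean under $P_t$ is at least $v_t$. So some atom of $P_t$ has distance at least $\varepsilon/(L+ML)$ from $S_{t-1}$, and a packing argument completes the proof. ∎

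### 4.3 Sharpness of the Iteration Bound

The constant in Proposition 6 cannot be made independent of the moment functions when $m\ge2$. The following construction uses moments on widely separated scales, so that old scenarios cannot be recombined usefully.

**Theorem 7.** Fix $d,m\ge1$. For every sufficiently small $\varepsilon$, there is an instance with $\Xi=[0,1]^d$, polynomial $\psi$, the Slater condition, and finite $1$-Lipschitz costs with $\rho=4m$, on which C&CG-DRO, started at the minimizer of $f_1$, makes $\Omega(\varepsilon^{-dm})$ iterations. Consequently, the exponent $m$ of $N$ in Theorem 5 is best possible.

*Proof.* Let $H=4m\varepsilon$. For some $n=\Omega(\varepsilon^{-d})$, choose open cubes $B_0$ and $B_{j,i}$, for $j\in[m]$ and $i\in[n]$, in $\Xi$ at mutual distances at least $H$. Choose distinct points $\xi_0,\bar\xi\in B_0$ and $\xi_{\mathbf i,j}\in B_{j,i_j}$, for $\mathbf i\in[n]^m$ and $j\in[m]$.

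For $j<m$, let $M_j(\mathbf i)=(2m)^k$, where $k$ is the lexicographic rank of $(i_1,\dots,i_j)$ in $[n]^j$. By polynomial interpolation, choose $h$ with $h(\xi_0)=0$, $h(\bar\xi)=-\mathbf 1$ and

$$
h(\xi_{\mathbf i,j})=\Big(\tfrac1m-1_{\{j=1\}}\Big)e_m+M_j(\mathbf i)e_j-M_{j-1}(\mathbf i)e_{j-1}.
$$

Here the second term is omitted for $j=m$ and the third for $j=1$. The point $\bar\xi$ gives the Slater condition.

Let $\mathcal X=\{0\}\cup[n]^m$, ordered with $0$ first and then lexicographically. Let $f_1$ be strictly increasing with values in $[0,\varepsilon/2]$. With $A_{\mathbf i}=\{\xi_{\mathbf i,j}:j\in[m]\}$, set

$$
Q(0,\xi)=(H-\|\xi-\xi_0\|)_+,\qquad
Q(\mathbf i,\xi)=\max\{0,\ H-\operatorname{dist}(\xi,A_{\mathbf i}),\ H-2\varepsilon-\|\xi-\xi_0\|\}.
$$

These are the values of the recourse problem $\min\{y:y\ge Q(x,\xi)\}$.

A distribution $(p_j)$ on $A_{\mathbf i}$ lies in $\mathcal P$ exactly when $1/m\le p_1\le\dots\le p_m$, that is, when it is uniform. So every decision has WCEV equal to $H$. The unique maximizer is $\delta_{\xi_0}$ for $x=0$ and is uniform on $A_{\mathbf i}$ for $x=\mathbf i$.

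*Claim.* If $S$ consists of $\xi_0$ and sets $A_{\mathbf k}$ with $\mathbf k<\mathbf i$, then $v(Q(\mathbf i,\cdot);S)=H-2\varepsilon$.

*Proof of Claim.* This value is attained by $\delta_{\xi_0}$. Take $\beta_m=1$ and $\beta_j=1/M_j(\mathbf i)$ for $j<m$. By weak duality, it suffices to show

$$Q(\mathbf i,\xi)/H\le1-\tfrac1{2m}+\beta^\top h(\xi)\qquad(\xi\in S). \tag{9}$$

Equality holds at $\xi_0$. For $\mathbf k<\mathbf i$, put $r_0=1$, $r_m=0$, and $r_j=M_j(\mathbf k)/M_j(\mathbf i)$ otherwise. Then

$$\beta^\top h(\xi_{\mathbf k,j})=\tfrac1m+r_j-r_{j-1}.$$

We have $r_j=1$ if $\mathbf k$ and $\mathbf i$ agree in their first $j$ entries, and $0\le r_j\le1/(2m)$ otherwise. If $k_j\ne i_j$, the left side of (9) is $0$ and the right side is positive. If $k_j=i_j$, then $r_j-r_{j-1}\ge-1/(2m)$, so the right side is at least $1$. This proves the claim.

After the first iteration, visited decisions have master objective at least $H$. An unvisited $\mathbf i$ has objective $f_1(\mathbf i)+H-2\varepsilon<H-\varepsilon$. Since $UB\ge H$, induction shows that the algorithm visits all $n^m$ tuples in order. Finally, $N=O(\varepsilon^{-d})$ by (7). ∎

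## 5 Further Investigations on Solving 2-Stg DRO

Theorem 7 exploits the fact that the algorithm discovers the scales of the moment functions slowly. We now reveal those scales at the start, and then generate scenarios by their probability-weighted reduced cost. Throughout this section, $m\ge2$.

### 5.1 A Variant with Linear Dependence on the Number of Cells

The variant, called C&CG-DRO$^+$, makes two changes to Algorithm 1. Both use WCEV problems over the same set $\mathcal P$, and Assumption 1 applies to them as well.

**(V1)** At the end of Step 1, do the following for $i=1,\dots,m$. Choose a unit vector $u_i$ orthogonal to $g_1,\dots,g_{i-1}$. Compute $\mu_i=v(|u_i^\top h|)$, and add the support of a maximizer $P^i$ to $S$. Set $g_i=E_{P^i}[\operatorname{sign}(u_i^\top h)\,h]$ if $\mu_i>0$, and $g_i=u_i$ otherwise.

**(V2)** In Step 4, let $q=Q(x^*,\cdot)$ and $\alpha=v(q;S)$, for the set $S$ used in Step 2. Let $\beta\ge0$ be an optimal shadow price, so that $r=q-\alpha-\beta^\top h\le0$ on $S$. Compute $v(r_+)$, and also add the support of its maximizer to $S$.

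Change (V1) adapts the greedy basis construction of Betke and Henk [12] and involves no recourse problem. The matrix $(u_j^\top g_i)$ is triangular with positive diagonal, so the $u_i$ form a basis.

**Lemma 8.** If $\beta=\sum_ic_iu_i\ge0$ and $\beta^\top h\ge-1$ on the supports of $P^1,\dots,P^m$, then $|c_i|\mu_i\le2^i$ for all $i$.

*Proof.* We may assume $\mu_i>0$. Under $P^i$, the function $\beta^\top h$ is at least $-1$ and has nonpositive mean. Hence $|\beta^\top g_i|\le E_{P^i}|\beta^\top h|\le2$. Also $u_i^\top g_i=\mu_i$, while $u_j^\top g_i=0$ for $j>i$ and $|u_j^\top g_i|\le\mu_j$ for $j<i$. Thus $|c_i|\mu_i\le2+\sum_{j<i}|c_j|\mu_j$, and induction applies. ∎

The next lemma displaces points along their separating directions. This idea comes from the approximation of convex bodies by Dudley [13] and by Bronshteyn and Ivanov [14]; Kamenev [15] studied adaptive schemes. We need a conic version that tolerates approximate maximizers.

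**Lemma 9.** Let $n\ge3$, $\kappa\ge1$ and $\theta>0$. Suppose $a_t,\varphi_t$, for $t\in[T]$, lie in the Euclidean unit ball of $\mathbb R^n$ and satisfy

$$
\varphi_t^\top a_t\ge\theta,\qquad \varphi_t^\top a_s\le0\ \ (s<t),\qquad \varphi_t^\top a_s\le\kappa\,\varphi_t^\top a_t\ \ (\text{all }s).
$$

Then $T\le C\theta^{-(n-2)/2}$, where $C$ depends only on $n$ and $\kappa$.

*Proof.* Let hats denote normalization to unit length. For integers $i,j\ge0$, put $\omega=2^{i+j}\theta$, and consider the class of indices with

$$2^{-i-1}<\|a_t\|_2\le2^{-i},\qquad \omega\le\hat\varphi_t^\top\hat a_t<2\omega.$$

These classes cover $[T]$, and nonempty ones have $\omega\le1$. It suffices to show that a class has $O(\omega^{-(n-2)/2})$ members, since we can then sum a geometric series over $i$ and $j$. Within a class, $\hat\varphi_t^\top\hat a_s\le4\kappa\omega$.

If $\omega\ge1/4$, the points $\hat a_t$ are $1/4$-separated, and the class has bounded size. Otherwise, let $W_t$ be the Euclidean $\sqrt\omega$-neighborhood of

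$$\{\lambda\hat a_t+\mu\hat\varphi_t:\ \lambda,\mu\in[1,2]\}.$$

This parallelogram has area at least $\sqrt3/2$. So $W_t$ has volume $\Omega(\omega^{(n-2)/2})$, and it lies in the ball of radius $5$.

Let $w\in W_t$ and $\nu=\|\hat a_t-\hat a_s\|_2$. Since $\hat a_t^\top(\hat a_t-\hat a_s)=\nu^2/2$, there is $\mu\in[1,2]$ with

$$
w^\top(\hat a_t-\hat a_s)\ge\tfrac12\nu^2-\sqrt\omega\,\nu+\mu\hat\varphi_t^\top(\hat a_t-\hat a_s)
\ge-\tfrac\omega2+\mu\hat\varphi_t^\top(\hat a_t-\hat a_s).
$$

This is at least $\omega/2$ for $s<t$, and at least $-\omega/2-8\kappa\omega$ for every $s$ in the class. If $w$ lies in $W_{t_1},\dots,W_{t_k}$ with $t_1<\dots<t_k$, telescoping gives

$$(k-1)\,\omega/2\le w^\top(\hat a_{t_k}-\hat a_{t_1})\le\omega/2+8\kappa\omega.$$

So no point lies in more than $2+16\kappa$ of the sets $W_t$. Comparing volumes bounds the size of the class. ∎

**Theorem 10.** Under Assumptions 1 and 2, C&CG-DRO$^+$ makes at most

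$$C_m\,N\,\rho^{(m-1)/2}$$

optimality iterations, for every ambiguity set (1). Each adds at most $2(m+1)$ scenarios. Theorem 5(ii) also holds for this variant.

*Proof.* Normalize as in Section 3, and index the non-terminal optimality iterations by $t$. We have $\alpha_t\in[0,1]$, so $\beta_t^\top h\ge-1$ on the current scenario set. Thus Lemma 8 applies to $\beta_t=\sum_ic_{ti}u_i$. Moreover,

$$R_t:=v\big((r_t)_+\big)\ge E_{P_t}[r_t]\ge v_t-\alpha_t>\varepsilon.$$

Under the maximizer in (V2), the mean of $(r_t)_+-\varepsilon/2$ is at least $R_t/2$. That maximizer therefore has an atom $\xi_t$ of weight $p_t$ with

$$p_t\big(r_t(\xi_t)-\varepsilon/2\big)\ge\frac{R_t}{2(m+1)}. \tag{10}$$

Define vectors in $\mathbb R^{m+1}$, with $0/0=0$, by

$$
a_t=p_t\Big(1,\ \big(u_i^\top h(\xi_t)/\mu_i\big)_{i\in[m]}\Big),\qquad
\varphi_t=\Big(q_t(\xi_t)-\tfrac\varepsilon2-\alpha_t,\ (-c_{ti}\mu_i)_{i\in[m]}\Big).
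$$

The definition of $\mu_i$ gives $p_t|u_i^\top h(\xi_t)|\le\mu_i$. Together with Lemma 8, this bounds both norms by $C_m$. The product $\varphi_t^\top a_t$ is the left side of (10).

If $\xi_s$ and $\xi_t$ lie in the same cell, then

$$\varphi_t^\top a_s=p_s\big(q_t(\xi_t)-\tfrac\varepsilon2-\alpha_t-\beta_t^\top h(\xi_s)\big)\le p_s\,r_t(\xi_s).$$

The right side is nonpositive for $s<t$, because $\xi_s$ has been stored. It is at most $R_t$ for every $s$, because some member of $\mathcal P$ gives weight $p_s$ to $\xi_s$.

After rescaling the vectors, Lemma 9 applies within each cell, with $n=m+1$, $\kappa=2(m+1)$ and $\theta=1/(C_m\rho)$. Summing over the cells proves the bound. The argument for feasibility iterations is unchanged. ∎

### 5.2 Optimality among Scenario-Based Methods

For finite $1$-Lipschitz costs on $\Xi\subseteq[0,1]^d$, Theorem 10 and (7) give $O(\varepsilon^{-d-(m-1)/2})$ scenarios in total. This order cannot be improved, even if the scenarios are selected with full knowledge of the instance.

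**Theorem 11.** Fix $d\ge1$ and $m\ge2$. For every sufficiently small $\varepsilon$, there is an instance with $\Xi\subseteq[0,1]^d$, the Slater condition and finite $1$-Lipschitz costs, such that every scenario set with master value at least $w^*-\varepsilon$ has $\Omega(\varepsilon^{-d-(m-1)/2})$ elements.

*Proof.* It suffices to construct $6m^2$-Lipschitz costs and then rescale. Let $\eta=4m\varepsilon$. By packing a spherical cap, choose a set $U$ of $\Omega(\eta^{-(m-1)/2})$ Euclidean unit vectors in $\mathbb R^m$ such that all entries are at least $1/m$, and $u^\top u'\le1-\eta$ for $u\ne u'$.

The sample space is finite. It contains $m$ anchors $o_i$, with first coordinate at most $1/3$ and mutual distances at least $1/(3m)$. It also contains $n=\Omega(\eta^{-d})$ clusters, with first coordinates at least $2/3$ and mutual distances at least $\eta$. Cluster $k$ consists of distinct points $\xi_{k,u}$ for $u\in U$. Set

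$$h(o_i)=-me_i,\qquad h(\xi_{k,u})=\mathbf 1-u.$$

The uniform distribution on the anchors gives the Slater condition. Let $\mathcal X=[n]\times U$ and $f_1=0$. For $x=(k,u)$, define

$$Q(x,o_i)=-mu_i,\qquad Q(x,\xi_{k',u'})=u^\top\mathbf 1-1-\eta\,1_{\{k'\ne k\}}.$$

This function takes values in $[-m,m]$, is constant on each cluster, and differs by at most $\eta$ between clusters. It is therefore $6m^2$-Lipschitz.

The function $Q(x,\cdot)-u^\top h$ vanishes at the anchors and at $\xi_{k,u}$, and is at most $-\eta$ elsewhere. Hence $v(Q(x,\cdot))\le0$. Weights proportional to $1$ at $\xi_{k,u}$ and to $(1-u_i)/m$ at $o_i$ give $E[h]=0$ and value $0$. So $w^*=0$.

Suppose $\xi_{k,u}\notin S$. Let $P\in\mathcal P$ be supported on $S$, with total weight $g$ on the clusters. The preceding paragraph gives $E_P[Q(x,\cdot)]\le-\eta g$. Since $Q\le-1$ at anchors and $Q\le m-1$ on clusters, we also have $E_P[Q(x,\cdot)]\le mg-1$.

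Use the first inequality if $g\ge1/(2m)$ and the second otherwise. For small $\varepsilon$, either gives $E_P[Q(x,\cdot)]\le-2\varepsilon$. A master value of at least $-\varepsilon$ thus requires all $n|U|$ cluster points. ∎

**Remark 2.** (i) We have $d+(m-1)/2<dm$ for all $d\ge1$ and $m\ge2$. By Theorem 7, the variant has a strictly better worst-case order than C&CG-DRO in every dimension.

(ii) Both lower bounds concern the worst case over moment functions. They are consistent with the faster asymptotic rate of Proposition 6 for a fixed Lipschitz $\psi$.

## 6 Conclusions

C&CG-DRO needs no regularity of the moment functions to close its optimality gap. For fixed $m$ and fixed $\rho\ge4m$, its worst-case number of optimality iterations is $\Theta(N^m)$. For $m\ge2$, two changes make the dependence on $N$ linear and attain the optimal scenario complexity $\Theta(\varepsilon^{-d-(m-1)/2})$ for Lipschitz costs. For linear recourse constraints and a polyhedral effective support, exact feasibility requires only Lipschitz moment functions.

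These results count exact master and WCEV solves, each of which may be hard. We have not determined the best exponent of $\rho$ for the unmodified algorithm or the best dependence of the constants on $m$. The variant also remains to be tested numerically.
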